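# Large Weights in Monotone Circuits for Mean Payoff Games: Polynomial Size for One Player, an Exponential Real–Boolean Gap for Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a Mean Payoff Game (MPG) $\Gamma$ with maximum absolute weight $W$, and delete some arcs of Player 0. Whether a non-optimal positional strategy of $\Gamma$ survives, and whether an optimal one survives, are two monotone Boolean functions of the remaining arcs. Energy-progress measures decide both by means of pseudo-polynomially many energy levels. We determine whether monotone Boolean circuits can avoid this dependence on $W$.

For the first function they can. Negative cycles in the subgraphs of any fixed weighted graph are detected with $O(|V|^4|E|\log W)$ gates, and also with a number of gates polynomial in the size of the graph alone. This extends the theorem of Beimel and Weinreb from weighted threshold functions to shortest paths.

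For the second function they cannot. We construct MPGs, with all cycles passing through one vertex, that require $W^{\Omega(1)}$ gates; for suitable $W$ this is $2^{\Omega(|E|^{1/28})}$. On the same games, backward induction gives a monotone *real* circuit with $O(|E|)$ gates. We thus obtain an explicit exponential separation between monotone real and monotone Boolean circuits. To our knowledge, explicit separations were previously known only for formulas.

**Keywords:** Mean Payoff Games, Optimal Positional Strategies, Energy-Progress Measures, Negative Cycles, Monotone Circuits.

## 1. Introduction

In a *Mean Payoff Game* $\Gamma=(V,E,w,\langle V_0,V_1\rangle)$, two players move a token forever along the arcs of a finite graph with integer weights. Player $i$ picks the next arc whenever the token is in $V_i$. Player 0 seeks a large long-run average weight, and Player 1 a small one. Ehrenfeucht and Mycielski [8] showed that both players have Optimal Positional Strategies (OPSs).

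Zwick and Paterson [20] solved MPGs in pseudo-polynomial time. Brim et al. [4] obtained faster algorithms from *energy-progress measures*, which label each vertex with one of about $|V|W$ energy levels and are computed by iterating a monotone operator. Strongly polynomial algorithms have recently been found by an adaptive price search due to OpenAI; see [6].

Comin [5] used energy levels to describe the set of *all* OPSs of Player 0. His description rests on two tests:

- A given strategy is optimal when its reweighted graph has no negative cycle. This is a one-player problem.
- A given subgame still contains an OPS when its least energy-progress measure is finite everywhere. This is a two-player problem, and it drives his enumeration of basic subgames.

Both tests are monotone in the set of arcs. We ask whether the pseudo-polynomial range of energy levels is inherent in them, or whether small circuits of AND and OR gates can perform them.

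Very little seems to be known, even for one player. Beimel and Weinreb [2] built polynomial-size monotone circuits that compare a *single* sum of large weights with a threshold. For graphs, the obvious routes are closed. Shortest-path structure may require exponentially large weights [3], and the universal graphs behind value iteration cannot be much smaller than $W$ [9].

The question is also tied to a known problem in circuit complexity. Pudlák [16] introduced *monotone real circuits*, whose gates are arbitrary non-decreasing functions of two real numbers. Rosenbloom [18] proved by counting that they can be exponentially smaller than Boolean circuits, but his argument gives no explicit function. De Rezende et al. [7] found an explicit separation between monotone real and monotone Boolean *formulas*. We know of no earlier one for circuits.

**Contribution.** Let $E_0$ be the set of arcs leaving $V_0$. For $F\subseteq E_0$, put $\mathrm{OPT}_\Gamma(F)=1$ if $F$ contains an optimal positional strategy of $\Gamma$. Put $\mathrm{NOPT}_\Gamma(F)=1$ if $F$ contains a non-optimal one. We prove the following.

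1. *Polynomial-Size Monotone Circuits for Negative Cycles and for* $\mathrm{NOPT}_\Gamma$.

For every weighted graph, a monotone Boolean circuit of size $O(|V|^4|E|\log W)$ decides whether a subgraph has a negative cycle (Theorem 1). Consequently $\mathrm{NOPT}_\Gamma$ has polynomial-size monotone Boolean circuits for every MPG, whatever its weights (Corollary 1).

The construction combines weight scaling, as in [11], with reduction modulo a small number at each scale, a device known from threshold circuits [12]. It computes no potential. It only deletes arcs, and energy levels appear only in the analysis.

2. *An Exponential Lower Bound for* $\mathrm{OPT}_\Gamma$ *on Games Solved by Backward Induction.*

We construct MPGs in which every cycle passes through one vertex, and for which every monotone Boolean circuit computing $\mathrm{OPT}_\Gamma$ has more than $W^{1/32}/4$ gates (Theorem 2). Here $W$ may be as large as $2^{\Omega(|E|^{1/28})}$. The same functions have monotone real circuits of linear size, which gives the explicit separation (Corollary 2).

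The proof follows the approximation method [17], phrased with fences as in [13]. Hiding pointers behind indices comes from dag-like lifting [10], and the use of spread families from [19, 1, 15]. The lifting theorem of [10] applies to real circuits as well, so it cannot give this result. The new steps are to shift energy levels without a Boolean gate noticing, and to extend a play so that exponentially large levels match exactly.

**Organization.** Section 2 fixes notation, and Section 3 prepares two probabilistic lemmas. Section 4 gives the circuits for negative cycles. Section 5 proves the lower bound.

## 2. Notation and Preliminaries

Intervals $[a,b]$ and $[a,b)$ consist of integers, and $[m]\triangleq[1,m]$. The *density* of a set inside a finite universe is its probability under the uniform distribution.

Graphs $G=(V,E,w)$ are directed and have no isolated vertices. Loops and parallel arcs are allowed. Weights are integers unless stated otherwise, and $W\triangleq\max(2,\max_e|w(e)|)$. A *cycle* is a closed walk that repeats no vertex. A set of arcs is *conservative* if it contains no cycle of negative weight.

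Let $F\subseteq E$ be conservative. Let $\pi(u)$ be the maximum of $-w(P)$ over all paths $P$ in $F$ that start at $u$, including the empty path. This is the least feasible potential of [5], and its values lie in $[0,(|V|-1)W]$. The *slack* of an arc $e=(u,v)\in F$ is
$$\mathrm{sl}(e)\triangleq w(e)+\pi(u)-\pi(v)\in[0,|V|W].$$
The weight of a closed walk in $F$ equals the sum of the slacks along it.

### 2.1. Mean Payoff Games

In an MPG every vertex has an outgoing arc. A *positional strategy* $\sigma_0$ of Player 0 consists of one arc out of each vertex of $V_0$. The graph $G(\Gamma,\sigma_0)$ is formed by these arcs and by the set $E_1$ of all arcs leaving $V_1$.

From a vertex $v$, the strategy $\sigma_0$ secures the least mean weight of a cycle reachable from $v$ in $G(\Gamma,\sigma_0)$. The *value* of $v$ is the maximum of this quantity over all $\sigma_0$. It is a fraction with denominator at most $|V|$. A strategy is *optimal* if it secures the value of every vertex, and such a strategy exists [8].

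The next lemma is essentially Lemmas 1 and 2 of [5].

**Lemma 1.** *A positional strategy $\sigma_0$ is optimal if and only if both of the following hold:*

1. *each arc of $\sigma_0$ joins two vertices of equal value;*
2. *every cycle of $G(\Gamma,\sigma_0)$ whose vertices all have the same value $\nu$ has mean weight at least $\nu$.*

*Proof.* Let $\sigma_0$ be optimal. Then (2) is immediate. A vertex of $V_0$ reaches the same cycles as its successor, which gives (1).

Conversely, assume (1) and (2). Values never decrease along arcs of $E_1$, so by (1) they never decrease along arcs of $G(\Gamma,\sigma_0)$. A cycle reachable from $v$ therefore has a constant value $\nu$, which is at least the value of $v$. By (2), its mean weight is at least $\nu$. ∎

### 2.2. Monotone Circuits

A *monotone Boolean circuit* is built from variables and the constants $0,1$ by AND and OR gates of fan-in two. A *monotone real circuit* may use as gates any non-decreasing real functions of at most two arguments, but its inputs and output are Boolean. The *size* of a circuit is its number of gates.

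A set $F$ of arcs is given to a circuit by one variable $x_e$ per arc, with $x_e=1$ when $e\in F$. The weights are fixed in advance. We write $\mathrm{NEG}_G(F)=1$ when $F\subseteq E$ contains a negative cycle.

## 3. Spread Families and Dense Sets

This section is needed only in Section 5.

We identify a map $\sigma\in[m]^J$ with the set $\{(u,\sigma(u)):u\in J\}$. A non-empty family $\mathcal G\subseteq[m]^J$ is *$\kappa$-spread* if every set $T\subseteq J\times[m]$ is contained in at most $\kappa^{-|T|}|\mathcal G|$ of its members. The following lemma is standard; compare [19].

**Lemma 2.** *Let $\mathcal G\subseteq[m]^J$ be $\kappa$-spread. Let $R$ contain each element of $J\times[m]$ independently with probability $\theta$, where $1\le|J|\le\theta\kappa$. Then $R$ contains no member of $\mathcal G$ with probability at most $\exp(-\theta\kappa/(4|J|))$.*

*Proof.* Put $\mu=|\mathcal G|\theta^{|J|}$ and $\Lambda=\sum\theta^{|\sigma\cup\sigma'|}$, where the sum is over all ordered pairs of intersecting members, equal pairs included. Janson's inequality [14, Theorem 2.14] bounds the probability by $\exp(-\mu^2/(2\Lambda))$. Since $\mathcal G$ is $\kappa$-spread,
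$$\frac{\Lambda}{\mu^2}\le\sum_{i\ge1}\binom{|J|}{i}(\theta\kappa)^{-i}\le e^{|J|/(\theta\kappa)}-1\le\frac{2|J|}{\theta\kappa}.\qquad∎$$

The next lemma holds however large the coordinate domains are. This is what will allow exponentially many energy levels.

**Lemma 3.** *Let $A\subseteq\prod_c\mathcal A_c$ and $B\subseteq\prod_c\mathcal B_c$ be subsets of finite products, both of density at least $\delta>0$, where $|\mathcal A_c|=|\mathcal B_c|$ for all $c$. Suppose that more than $32\ln(1/\delta)$ coordinates $c$ each carry a matching between $\mathcal A_c$ and $\mathcal B_c$ with at least $|\mathcal A_c|/2$ pairs.*

*Then there are such a coordinate $c$ and a matched pair $(\alpha,\beta)$ for which $A$ has density at least $\delta/2$ among the points with $a(c)=\alpha$, and $B$ has density at least $\delta/2$ among the points with $b(c)=\beta$.*

*Proof.* Draw $a$ uniformly from $A$. Let $D_A(c)\triangleq\ln|\mathcal A_c|-H(a(c))\ge0$, where $H$ is entropy in natural units. Subadditivity of entropy gives $\sum_cD_A(c)\le\ln(1/\delta)$. Define $D_B$ in the same way. Some coordinate $c$ carrying a matching then has $D_A(c)+D_B(c)<1/16$.

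Call $\alpha\in\mathcal A_c$ *rare* if $\Pr[a(c)=\alpha]<1/(2|\mathcal A_c|)$, and let $\lambda_A$ be the fraction of rare elements. The total variation distance of $a(c)$ from uniform is at least $\lambda_A/2$. Pinsker's inequality therefore gives $\lambda_A^2\le2D_A(c)$. The same holds for $B$, so
$$(\lambda_A+\lambda_B)^2\le4\big(D_A(c)+D_B(c)\big)<1/4.$$
Hence $\lambda_A+\lambda_B<1/2$, and some matched pair has no rare member. This pair has the required property. ∎

## 4. A Monotone Scaling Procedure for Negative Cycles

In this section let $n\triangleq|V|$ and $K\triangleq2n^2+2n$. Let $J$ be the least integer with $2^J>W$. For $j\in[0,J]$ define
$$w_j(e)\triangleq\lceil w(e)/2^j\rceil.$$
A closed walk is *short* if it has between $1$ and $n$ arcs. Every short closed walk $Z$ satisfies
$$w(Z)/2^j\;\le\;w_j(Z)\;<\;w(Z)/2^j+n.\tag{1}$$
The *$j$-residue* of a walk is its $w_j$-weight modulo $K$, taken in $[0,K)$.

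The procedure `sieve()` takes a set $F\subseteq E$ and runs as follows.

1. Let $F_J\leftarrow F$.
2. For $j=J,J-1,\ldots,0$:
   - If some short closed walk in $F_j$ has its $j$-residue in $[K-n,K)$, accept.
   - Let $F_{j-1}$ be the set of arcs that lie on a short closed walk in $F_j$ with $j$-residue in $[0,n)$.
3. Reject.

**Lemma 4.** *If $F$ contains a negative cycle, then* `sieve()` *accepts.*

*Proof.* Let $Z\subseteq F$ be a negative cycle. We have $w_J(Z)\ge0$, because $2^J>W$, and $w_0(Z)<0$. Let $j<J$ be the largest index with $w_j(Z)<0$.

For each $i>j$, inequality (1) gives $w_i(Z)\in[0,n)$. So, unless the procedure has already accepted, $Z\subseteq F_j$. Every arc satisfies $w_j(e)\ge2w_{j+1}(e)-1$, whence $w_j(Z)\ge-n$. The $j$-residue of $Z$ thus lies in $[K-n,K)$. ∎

**Lemma 5.** *If $F$ is conservative, then* `sieve()` *rejects.*

*Proof.* Take slacks with respect to the potential $\pi$ of $F$. We show by downward induction that every arc of $F_j$ has slack less than $n2^{j+1}$. For $j=J$ this holds because slacks are at most $nW$.

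Assume it for $j$, and let $Z$ be a short closed walk in $F_j$. Summing slacks gives $0\le w(Z)<n^22^{j+1}$. By (1),
$$0\le w_j(Z)<2n^2+n=K-n.$$
So the $j$-residue of $Z$ is $w_j(Z)$ itself, and $Z$ does not cause acceptance.

If this residue is less than $n$, then $w(Z)<n2^j$ by (1). Slacks are non-negative, so each arc of $Z$ then has slack less than $n2^j$. This is the claim for $j-1$. ∎

**Theorem 1.** *For every graph $G=(V,E,w)$ with integer weights, $\mathrm{NEG}_G$ has a monotone Boolean circuit of size $O(|V|^4|E|\log W)$, which can be constructed in polynomial time. For arbitrary real weights, $\mathrm{NEG}_G$ has a monotone Boolean circuit of size $O(|V|^4|E|^2\log|E|)$.*

*Proof.* By Lemmas 4 and 5, it suffices to implement `sieve()`. Suppose that we have gates for the statements $e\in F_j$. Let $R(s,v,\ell,t)$ state that $F_j$ contains a walk from $s$ to $v$ with at most $\ell$ arcs and with $j$-residue $t$. For $\ell=0$ this is a constant. For $1\le\ell<n$, with the last argument read modulo $K$,
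$$R(s,v,\ell,t)=R(s,v,\ell-1,t)\ \vee\bigvee_{e=(u,v)\in E}\Big([e\in F_j]\wedge R\big(s,u,\ell-1,t-w_j(e)\big)\Big).$$
This takes $O(n^2K|E|)=O(n^4|E|)$ gates.

An arc $e=(u,v)$ lies on a short closed walk in $F_j$ with residue $t$ exactly when $e\in F_j$ and $R(v,u,n-1,t-w_j(e))$ hold. The acceptance test and the statements $e\in F_{j-1}$ are disjunctions of such conditions. The output is the disjunction of the $J+1$ acceptance tests. This proves the first bound.

For real weights, consider the system in unknowns $w'\in\mathbb R^E$ that requires $w'(Z)\le-1$ for each negative cycle $Z$, and $w'(Z)\ge0$ for each other cycle. A positive multiple of $w$ satisfies it. Hence it has a solution whose non-zero coordinates are determined by a nonsingular square subsystem of equations.

Multiply this solution by the absolute value of the subsystem's determinant. By Cramer's rule we get integer weights of absolute value at most $|E|!$, with the same negative cycles as $w$. Now apply the first bound. ∎

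**Remark 1.** Let $G$ be conservative, and add an arc $(t,s)$ of weight $-T$ that is always present. Theorem 1 then gives polynomial-size circuits for "the distance from $s$ to $t$ in $F$ is less than $T$". Weighted threshold functions [2] arise when $G$ is a path with doubled arcs.

**Corollary 1.** *For every MPG $\Gamma$, the function $\mathrm{NOPT}_\Gamma$ has a monotone Boolean circuit of size*
$$O\big(|V|^4|E|\cdot\min\{\log(|V|W),\ |E|\log|E|\}\big).$$

*Proof.* Let $G'$ keep only the arcs whose two ends have the same value. If that value is $P/Q$ in lowest terms, give the arc the weight $Qw(e)-P$. The new weights have absolute value at most $2|V|W$.

If some vertex of $V_0$ has no outgoing arc in $F$, then $\mathrm{NOPT}_\Gamma(F)=0$. Otherwise every arc of $F$, and every cycle of $F\cup E_1$, is used by some positional strategy contained in $F$. By Lemma 1, $\mathrm{NOPT}_\Gamma(F)=1$ then holds exactly when $F$ has an arc outside $G'$, or $F\cup E_1$ contains a negative cycle of $G'$. Apply Theorem 1. ∎

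## 5. An Exponential Lower Bound for $\mathrm{OPT}_\Gamma$

From now on, $n$ is a sufficiently large parameter and $h$ is an integer with $4\le h\le n/(2000\ln n)$. Set
$$L\triangleq h+3,\qquad m\triangleq n^{11},\qquad d\triangleq\lceil31h\log_2n\rceil,\qquad M\triangleq2^d.$$
Note that $d\le n$. We do not optimize the constants.

### 5.1. The Game $\Gamma_{n,h}$

Player 1 owns a *root* $r$, which forms layer $0$, and further vertices grouped into *cells*. The cells are arranged in layers $U_1,\ldots,U_{L+1}$. Layer $U_1$ has a single cell $u_1$, and each later layer has $n^2$ cells. In total there are fewer than $n^3$ cells.

- A cell $u\in U\triangleq U_1\cup\dots\cup U_L$ is *inner*. It contains the $m$ vertices $(u,1),\ldots,(u,m)$.
- A cell of $U_{L+1}$ is an *exit*. It contains one vertex and has a *type* $j\in[d]$. Each type is given to at least $n$ exits.

All the vertices introduced below belong to Player 0. The arcs are as follows.

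1. Every vertex of Player 1, including $r$, has an arc of weight $0$ to $r$.
2. For each vertex $p$ of Player 1 in a layer $i\le L$, and each cell $c\in U_{i+1}$, an arc of weight $0$ leads from $p$ to a new vertex $\langle p,c\rangle$.
3. For each vertex $q$ of $c$, a *chain* leads from $\langle p,c\rangle$ to $q$. It consists of an arc of weight $-2M$, followed by $d+2$ consecutive pairs of parallel arcs. For $k\in[0,d+1]$, the $k$-th pair has an arc of weight $0$ and a *bit arc* of weight $2^k$.

Thus Player 1 either returns to the root or names a cell of the next layer, and Player 0 picks a vertex of that cell. The game has $|E|\le n^{28}$ and $W=2M\le n^{32h}$.

Every cycle passes through $r$, where Player 1 can stay forever. Player 0 makes all cycles non-negative by taking every bit arc. So all values are $0$, and $\sigma_0$ is optimal exactly when $G(\Gamma_{n,h},\sigma_0)$ is conservative.

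**Proposition 1.** *For $\Gamma=\Gamma_{n,h}$, the function $\mathrm{OPT}_\Gamma$ has a monotone real circuit of size $O(|E|)$. It also has a monotone Boolean circuit of size $O(|V||E|W)$.*

*Proof.* With $O(|E|)$ gates, check that every vertex of $V_0$ has an outgoing arc in $F$. Assume that this check succeeds.

Define $\phi(v)$ as the maximum (for $v\in V_0$) or the minimum (for $v\in V_1$) of $w(e)+\phi(v')$ over the arcs $e=(v,v')$ in $F\cup E_1$. Here the term $\phi(v')$ is replaced by $0$ when $v'=r$. This recursion is acyclic, and $|\phi|\le|V|W$. Player 0 can make all cycles non-negative exactly when $\phi(r)\ge0$, and in that case she does so by choosing maximizing arcs.

The real circuit evaluates the recursion over all arcs, adding $3|V|W(x_e-1)$ to the term of each $e\in E_0$. An absent arc then never attains a maximum. The Boolean circuit computes the statements $\phi(v)\ge t$ for all $v$ and all $|t|\le|V|W$ by the same recursion. ∎

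### 5.2. Positive and Negative Tests

We consider only inputs that delete nothing but bit arcs. Such an input amounts to choosing, for each chain, an arbitrary number $\omega(p,q)\in[-2M,2M)$. This number is the largest weight that Player 0 can collect between $p$ and $q$. The bit arcs that are present spell $\omega(p,q)+2M$ in binary. In particular, $-2M$ means that none is present, and $2M-1$ means that all are.

Each cell has two ranges of *energy levels*:

- for an inner cell $c$, let $\mathcal A_c=\mathcal B_c=[0,M)$;
- for an exit $c$ of type $j$, let $\mathcal A_c=[0,2^j)$ and $\mathcal B_c=[-2^j,0)$.

A vertex has the level of its cell, and the root has level $0$.

A *positive test* is a pair $x=(\sigma,a)$ with $\sigma\in[m]^U$ and $a\in\prod_c\mathcal A_c$. The root, the exit vertices and the vertices $(u,\sigma(u))$ are *selected*. The corresponding input is
$$\omega_x(p,q)\triangleq\begin{cases}a(q)-a(p)&\text{if $p$ and $q$ are both selected,}\\-2M&\text{otherwise.}\end{cases}$$

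A *negative test* is a pair $y=(\tau,b)$ with $b\in\prod_c\mathcal B_c$. The map $\tau$ assigns an element of $U_{i+1}\cup\{\bot\}$ to each vertex of each inner cell of layer $i$. We also put $\tau(r)\triangleq u_1$. A vertex $q$ of an inner cell is *idle* if $\tau(q)=\bot$. The corresponding input is
$$\omega_y(p,q)\triangleq\begin{cases}2M-1&\text{if $\tau(p)$ is not the cell of $q$,}\\-2M&\text{if $\tau(p)$ is the cell of $q$ and $q$ is idle,}\\b(q)-b(p)&\text{otherwise.}\end{cases}$$

For a Boolean function $g$, we write $g(x)$ and $g(y)$ for its values on these inputs. Densities of sets of tests refer to the uniform distributions on the pairs $(\sigma,a)$ and $(\tau,b)$.

**Lemma 6.** *The function $\mathrm{OPT}_{\Gamma_{n,h}}$ equals $1$ on all positive tests and $0$ on all negative tests.*

*Proof.* In a positive test, let Player 0 always head for the selected vertex and take all available bit arcs. A cycle that returns to $r$ from $q$ then has weight $a(q)\ge0$.

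In a negative test, fix any positional strategy of Player 0. Let Player 1 start at $r$ and follow $\tau$, returning to $r$ from the first idle vertex or exit. On arrival at a non-idle vertex $q$, the accumulated weight is at most $b(q)$, which is negative if $q$ is an exit. On arrival at an idle vertex, it is less than $M-2M$. Either way, Player 1 closes a negative cycle. ∎

### 5.3. Consistency and Fences

For a positive test $x=(\sigma,a)$ and a negative test $y=(\tau,b)$, define
$$s(u)\triangleq\tau(u,\sigma(u))\quad(u\in U),\qquad z\triangleq a-b.$$

The idea of the proof is as follows. The pointers $s$ trace a play from $u_1$. As long as both tests show the same weights along it, the gap $z$ stays constant. The gap is $0$ at the root and positive at every exit, so the weights must differ somewhere. We will show that a Boolean gate effectively watches at most $h$ cells. Some layer is then unwatched, and beyond it the gap can be made positive without the gate noticing.

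**Definition 1.** Let $S\subseteq U$. We write $x\sim_Sy$ if there is a set $C$ of cells, called a *witness*, with these properties:

- **(C1)** $u_1\in C$ and $z(u_1)=0$.
- **(C2)** $0\le z(c)\le M/2$ for all $c\in C$, and $z(c)>0$ for all $c\in C\cap U_L$.
- **(C3)** If $u\in S\cap C$, then $s(u)\in C$ and $z(s(u))=z(u)$. If $u\in S\setminus C$, then $s(u)=\bot$.

A witness for $S$ is also a witness for every subset of $S$. Moreover, any witness $C$ can be replaced by $\{u_1\}\cup(S\cap C)\cup s(S\cap C)$, which has at most $2|S|+1$ cells.

**Definition 2.** Let $X$ be a set of positive tests, $Y$ a set of negative tests, and $g$ a Boolean function. A *fence* for $x$ is a set $S\subseteq U$ such that $g(y)=1$ for all $y\in Y$ with $x\sim_Sy$. The function $g$ is *$k$-fenced on $(X,Y)$* if every $x\in X$ with $g(x)=1$ has a fence of at most $k$ cells.

A superset of a fence is a fence. Hence the AND and the OR of two $h$-fenced functions are $2h$-fenced. Being $k$-fenced is preserved when $X$ and $Y$ shrink.

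**Lemma 7.** *Every constant and every variable is $2$-fenced on the sets of all tests.*

*Proof.* The claim is trivial for functions that are constant on the tests. It remains to consider a bit arc in the chain from $p$ to $q$. Suppose that it is present in $x$, so that $p$ and $q$ are selected. Let $S$ consist of the inner cells that contain $p$ or $q$, and let $x\sim_Sy$ with witness $C$. Write $c$ for the cell of $q$.

If $\tau(p)\ne c$, then all bit arcs of the chain are present in $y$.

If $\tau(p)=c$, then $c\in C$ and $z(q)=z(p)$. This follows from (C1) when $p=r$, and from (C3) otherwise. The vertex $q$ is not idle: either $c$ is an exit, or $c\in S\cap C$ and so $s(c)\neq\bot$. Therefore
$$\omega_y(p,q)=b(q)-b(p)=a(q)-a(p)=\omega_x(p,q),$$
and the bit arc is present in $y$. ∎

### 5.4. Shrinking the Fences

**Lemma 8.** *Let $g$ be $2h$-fenced on $(X,Y)$. Then $g$ is $h$-fenced on some $(X',Y')$ with $X'\subseteq X$ and $Y'\subseteq Y$, where $X\setminus X'$ has density at most $2n^{-h}$ and $Y\setminus Y'$ has density at most $2n^{-6h}$.*

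*Proof.* Put $\kappa\triangleq n^4$ and $\varepsilon\triangleq n^{-30h}$. Let $X_1\triangleq\{x\in X:g(x)=1\}$ and $Y_0\triangleq\{y\in Y:g(y)=0\}$. For each $x\in X_1$, fix a fence $I(x)$ of exactly $2h$ cells. For a set $I$ of $2h$ inner cells and a level vector $a$, define
$$\mathcal F(I,a)\triangleq\{\sigma|_I:(\sigma,a)\in X_1,\ I(\sigma,a)=I\}.$$

Let $S\subseteq I$ with $|S|\le h$. A map $\rho\in[m]^S$ is a *core* of $\mathcal F(I,a)$ if $\mathcal F(I,a)$ contains a family of extensions of $\rho$ whose restrictions to $I\setminus S$ form a $\kappa$-spread family. Let $A(I,\rho)$ be the set of all $a$ for which $\rho$ is a core of $\mathcal F(I,a)$.

Below, $C$ ranges over the sets of at most $2h+1$ cells, and $D$ over the subsets of $C\cap U$. Since $h\ge4$ and $n$ is large, the number of quadruples $(I,\rho,C,D)$ is at most
$$n^{6h}\cdot4^hn^{11h}\cdot n^{6h+3}\cdot2^{2h+1}\le n^{24h}.\tag{2}$$
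We obtain $X'$ and $Y'$ by three deletions, all defined in terms of the original sets $X$ and $Y$.

*First deletion.* Delete $x=(\sigma,a)\in X_1$ if $\sigma$ extends no core of $\mathcal F(I(x),a)$.

Fix $I$ and $a$. Let $\mathcal F_0$ consist of the members of $\mathcal F(I,a)$ that extend no core, and suppose that it is non-empty. Write $\mathcal F_0[\rho]$ for the members of $\mathcal F_0$ that extend $\rho$. Among all partial maps $\rho$ from $I$ to $[m]$, choose one that maximizes $\kappa^{|\rho|}|\mathcal F_0[\rho]|$.

By maximality, $\mathcal F_0[\rho]$ is $\kappa$-spread outside the domain of $\rho$. As $\rho$ is not a core, we must have $|\rho|>h$. Comparing $\rho$ with the empty map gives
$$|\mathcal F_0|\le\kappa^{|\rho|}m^{2h-|\rho|}\le(\kappa/m)^hm^{2h}.$$
Summing over $I$, the deleted set has density at most $n^{6h}(\kappa/m)^h=n^{-h}$.

*Second deletion.* Given $(I,\rho,C)$, call a point $\alpha\in\prod_{c\in C}\mathcal A_c$ *heavy* if $A(I,\rho)$ has density at least $\varepsilon$ among the level vectors that extend $\alpha$. Points outside this product are not heavy. Delete $(\sigma,a)$ if, for some $(I,\rho,C,D)$, we have $a\in A(I,\rho)$ but none of the points
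$$a|_C+t\mathbf 1_D,\qquad t\in[1,M/2],$$
is heavy. Here $\mathbf 1_D$ is the indicator vector of $D$.

Fix a quadruple. The vectors $a\in A(I,\rho)$ for which $a|_C$ is not heavy have density at most $\varepsilon$. In every other case of deletion, $D\neq\emptyset$, and $a|_C$ is a heavy point with no heavy point among the next $M/2$ points in direction $\mathbf 1_D$.

A line in this direction has at most $M$ points in the product, so it contains at most two points of this kind. Its first point in the product has a zero coordinate in $D$, and such points have density at most $|D|/M$. So this case has density at most $2|D|/M\le\varepsilon$. By (2), the second deletion removes a set of density at most $2\varepsilon n^{24h}=2n^{-6h}$.

*Third deletion.* Given $(\rho,C)$, put two negative tests in the same *class* if their maps $\tau$ agree on the vertices $(u,\rho(u))$ and their levels agree on $C$. Delete $y\in Y_0$ if, for some $(\rho,C)$, the set $Y_0$ has density less than $2\varepsilon$ in the class of $y$. By (2), this removes a set of density at most $2n^{-6h}$.

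The deletions respect the stated bounds. Now let $x=(\sigma,a)\in X'$ with $g(x)=1$, and let $I=I(x)$. Since $x$ survived the first deletion, some restriction $\rho=\sigma|_S$ is a core of $\mathcal F(I,a)$. We claim that $S$ is a fence for $x$ with respect to $Y'$.

Suppose not. Then some $y=(\tau,b)\in Y'$ has $g(y)=0$ and $x\sim_Sy$, with a witness $C$ of at most $2h+1$ cells. We construct $x'\in X_1$ and $y'\in Y_0$ with $I(x')=I$ and $x'\sim_Iy'$. This will contradict the fact that $I(x')$ is a fence for $x'$.

*Step 1: shifting the levels.* Since $|S|\le h$, there is a layer $i\in[1,h+1]$ that contains no cell of $S$. Let
$$D\triangleq\{c\in C:\ z(c)=0\text{ and $c$ lies in a layer after $i$}\}.$$
Exits have $z>0$, so $D\subseteq U$. As $x$ survived the second deletion, some point $\alpha=a|_C+t\mathbf 1_D$ with $t\in[1,M/2]$ is heavy. Put $z^*\triangleq\alpha-b|_C$.

Conditions (C1)–(C3) remain true with $z^*$ in place of $z$. For (C1), note that $u_1\notin D$. For (C2), note that $z^*=t$ on $D$. For (C3), let $u\in S\cap C$. The cell $u$ is not in layer $i$, so either both of $u$ and $s(u)$ lie after layer $i$, or neither does. They also have the same gap $z$, so either both belong to $D$, or neither does.

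Since $i\le h+1=L-2$, we have in addition
$$z^*(c)>0\quad\text{for all }c\in C\cap(U_{L-1}\cup U_L).\tag{3}$$

*Step 2: choosing the new pointers.* Let $A$ be the set of vectors in $A(I,\rho)$ that extend $\alpha$. Let $\tau'$ be uniform among the maps that agree with $\tau$ on the vertices $(u,\rho(u))$, $u\in S$. Define
$$B\triangleq\big\{b':\ b'|_C=b|_C\ \text{ and }\ \Pr\nolimits_{\tau'}[(\tau',b')\in Y_0]\ge\varepsilon\big\}.$$
Regard $A$ and $B$ as subsets of the products over the cells outside $C$. Then $A$ has density at least $\varepsilon$, because $\alpha$ is heavy. So does $B$, by averaging, because $y$ survived the third deletion.

For $u\in I\setminus(S\cup C)$, put $s^*(u)\triangleq\bot$. We treat the at most $2h$ cells $u\in(I\setminus S)\cap C$ one at a time.

A *candidate* for $u$ is a cell of the next layer that lies outside $I\cup C$ and has not been chosen before. If $u\in U_L$, we also require its type $j$ to satisfy $2^{j-1}\le z^*(u)<2^j$. Such a type exists because $1\le z^*(u)\le M/2$. There are at least $n-(6h+1)\ge n/2$ candidates.

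For a candidate $c$, the pairs in $\mathcal A_c\times\mathcal B_c$ with difference $z^*(u)$ form a matching. If $c$ is inner, it has $M-z^*(u)\ge M/2$ pairs. If $c$ is an exit, it has $z^*(u)\ge2^{j-1}$ pairs. In both cases it has at least $|\mathcal A_c|/2$ pairs.

Apply Lemma 3, and let $s^*(u)$ be the candidate it returns. Restrict $A$ and $B$ to the matched pair of levels at that cell. Each application halves our lower bound $\delta$ on the two densities. Hence $\delta\ge\varepsilon4^{-h}\ge n^{-31h}$ throughout, and the lemma always applies because
$$32\ln(1/\delta)\le992\,h\ln n<n/2.$$

At the end, pick any remaining $a'\in A$ and $b'\in B$, and put $z'\triangleq a'-b'$. Then
$$z'|_C=z^*,\qquad z'(s^*(u))=z'(u)\quad\text{for all }u\in(I\setminus S)\cap C.\tag{4}$$

*Step 3: realizing the pointers.* Consider the random set
$$R\triangleq\{(u,k):\ u\in I\setminus S,\ \tau'(u,k)=s^*(u)\}.$$
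It contains each element of $(I\setminus S)\times[m]$ independently with probability $\theta=1/(n^2+1)$.

Since $a'\in A(I,\rho)$, the map $\rho$ is a core of $\mathcal F(I,a')$. Apply Lemma 2 to the corresponding spread family, using $\theta\kappa\ge n^2/2$ and $1\le|I\setminus S|\le2h$. The probability that $R$ contains no member of this family is at most
$$\exp(-n^2/(16h))\le e^{-n}<\varepsilon.$$
Since $b'\in B$, there is a $\tau'$ for which $R$ contains a member and also $y'\triangleq(\tau',b')\in Y_0$. That member comes from a test $x'=(\sigma',a')\in X_1$ with $I(x')=I$ and $\sigma'|_S=\rho$. The pointers of the pair $(x',y')$ equal $s$ on $S$, and $s^*$ on $I\setminus S$.

Let $C'$ consist of $C$ and the cells chosen in Step 2. We check that $C'$ witnesses $x'\sim_Iy'$.

- (C1) follows from Step 1 and (4).
- (C2) holds on $C$ by Step 1. By (4), a new cell has the same gap as the cell of $C$ that points to it. If the new cell is in $U_L$, this gap is positive by (3).
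- For (C3), the new cells lie outside $I$, so $I\cap C'=I\cap C$. The condition holds on $S$ by Step 1, and on $I\setminus S$ by (4) and the definition of $s^*$.

This is the required contradiction. ∎

### 5.5. The Lower Bound and the Separation

**Theorem 2.** *Let $n$ be sufficiently large, and let $4\le h\le n/(2000\ln n)$. The MPG $\Gamma=\Gamma_{n,h}$ has at most $n^{28}$ arcs and $W\le n^{32h}$, and all its cycles pass through one vertex. Every monotone Boolean circuit computing $\mathrm{OPT}_\Gamma$ has more than*
$$n^h/4\ \ge\ W^{1/32}/4$$
*gates. For $h=\lfloor n/(2000\ln n)\rfloor$, this is $2^{\Omega(|E|^{1/28})}$.*

*Proof.* Suppose that a circuit with at most $n^h/4$ gates computes $\mathrm{OPT}_\Gamma$. Start with the sets of all tests, on which the inputs are $h$-fenced by Lemma 7. Process the gates in topological order. Each gate is $2h$-fenced on the current sets, and Lemma 8 makes it $h$-fenced.

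We end with sets $X$ and $Y$ on which the output is $h$-fenced. The set $X$ has density at least $1/2$, and the complement of $Y$ has density at most $n^{-5h}/2$. By Lemma 6, each $x\in X$ has a set $S(x)$ of at most $h$ cells such that $x\sim_{S(x)}y$ implies $y\notin Y$.

Draw $x=(\sigma,a)$ uniformly. Let $b$ equal $a$ on the inner cells. Draw $\tau$ and the exit levels of $b$ uniformly and independently of $x$. Then $y=(\tau,b)$ is a uniform negative test.

Fix $x\in X$ and a cell $v\in U_2\setminus S(x)$. Consider the event that $s(u)=\bot$ for all $u\in S(x)\setminus\{u_1\}$, and that $s(u_1)=v$ if $u_1\in S(x)$. It has probability at least $(n^2+1)^{-h}\ge n^{-3h}$. When it occurs, $\{u_1,v\}$ witnesses $x\sim_{S(x)}y$. Hence
$$\Pr[y\notin Y]\ge n^{-3h}/2>n^{-5h}/2,$$
a contradiction.

For the last claim, the stated choice of $h$ gives $n^h\ge e^{n/2000}/n$, while $n\ge|E|^{1/28}$. ∎

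Together with Proposition 1, this shows that for the largest $h$ the monotone Boolean complexity of $\mathrm{OPT}_{\Gamma_{n,h}}$ is $W^{\Theta(1)}$. Spending a gate on every energy level is therefore optimal on these games, up to a polynomial. It also gives the separation.

**Corollary 2.** *There is a polynomial-time computable family of monotone functions $f_N:\{0,1\}^N\to\{0,1\}$, defined for infinitely many $N$, that has monotone real circuits of size $O(N)$ and requires monotone Boolean circuits of size $2^{\Omega(N^{1/28})}$.*

*Proof.* Take $\mathrm{OPT}_{\Gamma_{n,h}}$ with $h=\lfloor n/(2000\ln n)\rfloor$. It has $N=|E_0|=\Theta(|E|)$ variables. The game can be built in polynomial time, and the recursion of Proposition 1 uses integers of $O(n)$ bits. The two bounds are Proposition 1 and Theorem 2. ∎

## 6. Conclusion

The two tests behind the energy description of optimal positional strategies behave differently in monotone Boolean circuits. Detecting a non-optimal strategy in a subgame takes polynomial size for all weights. Detecting an optimal one can take size $W^{\Omega(1)}$, even when one pass of backward induction solves the game. This lower bound concerns the circuit model only, since the hard games are easy for general algorithms.

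The exponents in Theorems 1 and 2 are unlikely to be optimal. We also leave open whether the shifting argument can separate cutting-planes proofs with large coefficients from those with small ones. Corollary 2 does not imply this, because our real circuits take minima and maxima of large numbers, and we have not obtained them from short cutting-planes proofs.
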